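\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\BS}{\mathsf{BS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Gaussian Operations Learn Arbitrary Continuous Variable\\
Hamiltonians at the Heisenberg Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known Heisenberg-limited protocols for general continuous-variable (CV) Hamiltonians assume a polynomial model and use a non-Gaussian resource, such as an ancilla qubit. We show that neither is needed. Gaussian states, Gaussian unitaries and homodyne detection estimate every finite Fock block of any Hamiltonian of polynomial growth, up to the energy offset, with error $\epsilon$ in total evolution time $\cO(1/\epsilon)$. A constant state preparation and measurement (SPAM) error is tolerated, and for every finite linear model linear optics suffices. The protocol couples the system to one probe mode through a random beam splitter, whose law makes the unknown Hamiltonian act on the two lowest probe levels exactly as a driven harmonic oscillator. We also determine what each resource is worth. Comparing the energy of a coherent state of amplitude $\beta$ with that of the vacuum takes time $\Theta(|\beta|/\epsilon)$ with linear optics, $\Theta(\log(1+|\beta|)/\epsilon)$ with Gaussian operations, and $\Theta(\min\{1,|\beta|\}/\epsilon)$ with unrestricted control. For local polynomial Hamiltonians on any number of modes, Gaussian protocols are optimal among all quantum protocols in both time and photon number. For point values of an unknown potential, they miss the Heisenberg limit by exactly a logarithm.
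\end{abstract}

\section{Introduction}

\begin{table}[t]
\caption{The learning problem and the components of the protocol.}
\label{tab:view}
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.75\textwidth}}
\toprule
\textbf{Component} & \textbf{Realization}\\
\midrule
Model class & Self-adjoint operators of polynomial growth, with no ansatz.\\
Query & Forward evolution between two Gaussian pulses.\\
Data & Signs of homodyne outcomes on a probe mode.\\
Response & The mean force that the Hamiltonian exerts on an ensemble of Gaussian states.\\
Estimator & A known drive is adjusted until it cancels that force.\\
Cost & Total evolution time $T$ for root-mean-square error (RMSE) $\epsilon$.\\
\bottomrule
\end{tabular}
\end{table}

Calibrating a bosonic device means learning its Hamiltonian from its dynamics. The best possible dependence of the total evolution time on the precision is the Heisenberg limit $T=\cO(1/\epsilon)$. The operations most readily available on such devices are Gaussian: displacements, phase shifts, beam splitters, squeezing and homodyne detection. A non-Gaussian operation is built from a nonlinearity that must itself be calibrated. It is therefore a basic question whether Gaussian operations alone can learn a nonlinear Hamiltonian at the Heisenberg limit.

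Li et al.\ \cite{Li} showed that they can for the Bose--Hubbard model. They left open terms of higher order and terms that change the photon number. M\"obus et al.\ \cite{Moebus} covered all polynomials of fixed degree using engineered nonlinear dissipation. Huang, Zhang and Luo \cite{HZL}, seeking an experimentally accessible protocol, replaced the dissipation by displacements and random phase rotations. Their Displacement-Random Unitary Transformation (D-RUT) turns the energy $C(\beta)$ of a coherent state into a global phase, so it still needs an ancilla qubit to read that phase. To our knowledge, no Heisenberg-limited protocol was known for general non-polynomial Hamiltonians using Gaussian operations, or even for general polynomial ones.

There are two obstacles. Without the qubit, the averaged Hamiltonian of D-RUT reveals nothing about a term $b^k+b^{\dagger k}$, which contributes only a constant. And no average over Gaussian unitaries can remove every nonlinearity, because an average of fourth powers of quadratures is never zero.

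We overcome both with a Beam-splitter Random Unitary Transformation (B-RUT). It leaves the dynamics nonlinear, but makes it exactly linear on the two lowest levels of a probe mode, whatever the Hamiltonian is. An adaptive counter-drive keeps the probe near those levels. Table~\ref{tab:view} lists the components. Our contributions are the following.

\begin{itemize}
\item \textbf{Gaussian learning without an ansatz:} Gaussian operations reach the Heisenberg limit for every finite Fock block of every Hamiltonian of polynomial growth. The evolution time does not depend on the strength or the order of the nonlinearity, and a small constant SPAM error leaves no error floor.
\item \textbf{Tight costs for three classes of protocols:} We determine the time needed to measure the D-RUT response with linear optics, with Gaussian operations and with unrestricted control, up to universal constants.
\item \textbf{Optimal multi-mode learning:} For local polynomial Hamiltonians, the time is independent of the number of modes. Squeezing gains exactly the square root of the photon budget, and non-Gaussian resources gain at most a further constant.
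\item \textbf{A separation in first quantization:} For point values of a potential, Gaussian protocols need time $\Theta(\epsilon^{-1}\log(1/\epsilon))$, even with unlimited squeezing, while unrestricted protocols need $\Theta(\epsilon^{-1})$.
\end{itemize}

\section{Related Work}

Heisenberg-limited learning of many-qubit Hamiltonians by random pulses is due to Huang, Tong, Fang and Su \cite{HTFS}. Cancelling the current estimate in order to magnify the residual is used in metrology \cite{YF} and in structure learning \cite{BLMT}. Our schedule of durations and repetitions follows robust phase estimation \cite{KLY,Li}. Abbasgholinejad et al.\ \cite{Abb} found the optimal precision for one function of a finite-dimensional Hamiltonian under unrestricted control, and asked how it changes when control is restricted. Theorems~\ref{thm:response} and~\ref{thm:potential} answer bosonic instances of that question.

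For CV systems, the closest works are \cite{Li,Moebus,HZL}. From \cite{Li} we take random phase decoupling, the parallel treatment of distant clusters, and frequency estimation with a weak coherent state and a bounded homodyne statistic. From \cite{Moebus,HZL} we take the use of coherent-state energies as data and their polynomial interpolation. From \cite{HZL} we take the restriction of displacements to the support of a term and the use of squeezed reference frames. Amplification of Hamiltonians by squeezing appears in \cite{Arenz}. A polynomial need not define a unique dynamics \cite{Fischer}; our results hold for every self-adjoint extension.

Gaussian probes are also standard in process tomography \cite{Lobino,Fiurasek} and in learning structured bosonic unitaries \cite{ZZ}. Those works count uses of a fixed channel and do not give Heisenberg-limited Hamiltonian estimates. Our expansion in displaced squeezed states is a deconvolution in the sense of Werner \cite{Werner}. The proofs also draw on martingale analysis of random products \cite{CHKT}, photon-number truncation \cite{Tong}, the hybrid argument \cite{BBBV}, and the bounded mean oscillation of the logarithm \cite{JN}. The main new ingredient is the exact linearization in Lemma~\ref{lem:linear}.

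\section{Preliminary}

The system has $N$ modes, with annihilation operators $b_j$, photon numbers $n_j$ and $\hat N=\sum_jn_j$. We use the quadratures $X_j=(b_j+b_j^\dagger)/2$ and $P_j=(b_j-b_j^\dagger)/2i$, which have variance $1/4$ in the vacuum. We identify $\mathbb C^N$ with $\mathbb R^{2N}$, so that the displacement $D(\beta)$ shifts $\mathbf X=(X_1,P_1,\dots,X_N,P_N)$ by $\beta$. A scalar argument of $D$ refers to mode 1. The squeezer $S(\lambda)$ multiplies $X_1$ by $\lambda$ and $P_1$ by $1/\lambda$. The state $\ket p$ has $p$ photons in mode 1 and none elsewhere. For a Gaussian unitary $G$ we write
\[
\cE(G)=\bra0G^\dagger HG\ket0,\qquad C(\beta)=\cE(D(\beta)).
\]

\paragraph{Hamiltonians.} Let $\cS$ be the Schwartz space. For $B>0$ and $m\ge1$, the class $\cT(B,m)$ consists of the self-adjoint operators $H$ with $\cS\subset\operatorname{dom}H^2$ and
\begin{equation}\label{eq:tempered}
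\|H^2\phi\|\le B^2\|(1+\hat N)^m\phi\|\qquad(\phi\in\cS).
\end{equation}
This is what we mean by polynomial growth. For suitable $B$ and $m$, it holds for every self-adjoint extension of a polynomial, for every bounded $H$, and for $P^2+V(X)$ with $V\in C^2$ and $V''$ bounded. The last example includes Josephson cosines. The learner knows $B$ and $m$.

\paragraph{Protocols.} A query applies $e^{-i\tau H}$ to the system for a chosen $\tau>0$. A protocol makes a bounded number of queries, whose durations sum to at most $T$. Between queries it performs instantaneous operations on the system and on ancillas. All choices may depend on classical randomness and earlier outcomes. We distinguish three classes:
\begin{itemize}
\item \emph{linear-optical} protocols use vacuum modes, displacements, phase shifts, beam splitters and destructive homodyne detection;
\item \emph{Gaussian} protocols may also use squeezing;
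\item \emph{unrestricted} protocols may use any quantum operation.
\end{itemize}

\paragraph{SPAM error.} Our protocols record only signs of quadratures. The SPAM error is at most $\nu$ if two conditions hold in every run. The prepared state is within trace distance $\nu$ of the intended one. The implemented two-outcome measurement is within $\nu$ of the intended one on states with at most one photon. The pulses between queries are assumed exact.

\section{Main Results}

Let $\Pi_n$ project onto $\hat N\le n$, and let $H_n$ be the traceless part of the finite matrix $\Pi_nH\Pi_n$. The trace is unobservable.

\begin{theorem}\label{thm:main}
For all $N,n\ge1$ and $\epsilon>0$, there is a Gaussian protocol with one ancillary mode that estimates $H_n$ with RMSE $\epsilon$ in Hilbert--Schmidt norm, for every $H\in\cT(B,m)$. It has the following properties.
\begin{enumerate}
\item \textbf{Heisenberg limit:} $T\le c_Nn^{9N}/\epsilon$, where $c_N$ depends only on $N$. For fixed $n,N,B,m$, it uses $\cO(\log^2(1/\epsilon))$ runs and $\cO(\epsilon^{-2})$ queries.
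\item \textbf{Robustness:} The guarantee holds for every $\epsilon$ whenever the SPAM error is below a universal constant.
\item \textbf{Little or no squeezing:} Any fixed nonzero amount of squeezing suffices for $T=\cO_{n,N}(1/\epsilon)$. If $H=\sum_{i=1}^Mg_iH_i$ on $\cS$, for known $H_i\in\cT(B,m)$ that are linearly independent modulo the identity, then a linear-optical protocol estimates all $g_i$ in time $\cO(1/\epsilon)$.
\end{enumerate}
\end{theorem}

The next theorem gives the cost of the quantity that D-RUT measures.

\begin{theorem}\label{thm:response}
Let $\beta\in\mathbb C^N$ and $0<\epsilon\le cB\min\{1,|\beta|\}$, for a universal $c>0$. The least evolution time for estimating $C(\beta)-C(0)$ with RMSE $\epsilon$ over $\cT(B,m)$ is:
\begin{enumerate}
\item \textbf{Linear optics:} $\Theta(|\beta|/\epsilon)$.
\item \textbf{Gaussian operations:} $\Theta(\log(1+|\beta|)/\epsilon)$.
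\item \textbf{Unrestricted control:} $\Theta(\min\{1,|\beta|\}/\epsilon)$.
\end{enumerate}
All constants are universal, and the upper bounds hold for every $\epsilon>0$.
\end{theorem}

For large systems, let $H$ be any self-adjoint extension of
\begin{equation}\label{eq:local}
\sum_{(\mathbf p,\mathbf q)}g_{\mathbf p\mathbf q}(b^\dagger)^{\mathbf p}b^{\mathbf q},
\qquad 0<|\mathbf p|+|\mathbf q|\le d,\qquad |g_{\mathbf p\mathbf q}|\le1 .
\end{equation}
The sum runs over a known list of monomials, closed under adjoints, in which each mode occurs at most $\mathfrak d$ times. We say that a protocol has \emph{photon budget} $E$ if, when run on $H=0$,
\begin{equation}\label{eq:budget}
\Ex\sum_i\tau_i\,\langle(1+n_j)^d\rangle_i\le TE^d\qquad\text{for every system mode }j.
\end{equation}
Here $\langle\cdot\rangle_i$ refers to the state entering query $i$. Evaluating the budget at $H=0$ counts the photons supplied by the apparatus. An unstable $H$ may create more.

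\begin{theorem}\label{thm:multi}
Let $T,E\ge1$, and let constants depend only on $d$ and $\mathfrak d$. All coefficients in \eqref{eq:local} can be estimated simultaneously in time $T$, with photon budget $\cO(E)$ and $\operatorname{poly}(T,E,\log N)$ queries. The RMSE of each coefficient of degree $k$ is as follows.
\begin{enumerate}
\item \textbf{Linear optics:} $\cO(T^{-1}E^{-(k-1)/2})$.
\item \textbf{Gaussian operations:} $\cO(T^{-1}E^{-k/2})$.
\item \textbf{Optimality:} Estimating any one coefficient of degree $k$ with RMSE $\epsilon\le1/4$ and budget $E$ requires time $\Omega(\epsilon^{-1}E^{-(k-1)/2})$ with linear optics, and $\Omega(\epsilon^{-1}E^{-k/2})$ with unrestricted control.
\end{enumerate}
The protocols tolerate a constant SPAM error per mode, provided $\langle e^{\sqrt{n_j}}\rangle=\cO(1)$ for each prepared mode.
\end{theorem}

Finally, there are natural quantities for which Gaussian protocols fall short.

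\begin{theorem}\label{thm:potential}
Let $H=P^2+V(X)$ on one mode, with $V\in C^2$ and $|V(0)|,|V'(0)|,\sup|V''|\le1$. As $\epsilon\to0$, the least evolution time for estimating $V(1)-V(0)$ with RMSE $\epsilon$ is:
\begin{enumerate}
\item \textbf{Gaussian operations:} $\Theta(\epsilon^{-1}\log(1/\epsilon))$.
\item \textbf{Unrestricted control:} $\Theta(\epsilon^{-1})$.
\end{enumerate}
\end{theorem}

Sections~\ref{sec:brut}--\ref{sec:first} prove the upper bounds, with technical lemmas deferred to Appendices~\ref{app:linear}--\ref{app:parallel}. Appendix~\ref{app:lower} proves all lower bounds. Table~\ref{tab:compare} compares the results with earlier protocols.

\begin{table}[h]
\caption{Scope of Heisenberg-limited protocols for CV Hamiltonian learning.}
\label{tab:compare}
\centering\small
\begin{tabular}{lcccc}
\toprule
\textbf{Feature}&\cite{Li}&\cite{Moebus}&\cite{HZL}&\textbf{This work}\\
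\midrule
Polynomials of any fixed degree&$\times$&\checkmark&\checkmark&\checkmark\\
Non-polynomial Hamiltonians&$\times$&$\times$&$\times$&\checkmark\\
Gaussian operations only&\checkmark&$\times$&$\times$&\checkmark\\
Matching bounds in photon number&$\times$&$\times$&$\times$&\checkmark\\
\bottomrule
\end{tabular}
\end{table}

\section{Learning an Arbitrary Hamiltonian via B-RUT}
\label{sec:brut}

We call a Gaussian unitary $G$ of the system a \emph{frame}, and define the force in that frame by
\begin{equation}\label{eq:force}
F_G(H)=\re\bra1G^\dagger HG\ket0=\frac12\frac{d}{ds}\cE(GD(s))\Big|_{s=0}.
\end{equation}
A functional $\ell$ has \emph{weight} $w$ if $\ell(H)=w\,\Ex F_G(H)$ for all Hamiltonians under consideration. Here $G$ is a random frame whose law does not depend on $H$. We require the photon number in $G\ket0$ and $G\ket1$ to have finite moments of all orders after averaging over $G$.

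Replacing $G$ by $Ge^{i\pi n_1}$ changes the sign of $F_G$. Mixing laws therefore shows that $\sum_ic_i\ell_i$ has weight $\sum_i|c_i|w_i$. The same holds for integrals when the moments stay finite. We first measure any functional of weight $w$ in time $\cO(w/\epsilon)$, and then bound the weights of our targets.

\subsection{The B-RUT Method}

Add a probe mode $a$. For $|z|\le1$ and $\eta=\sqrt{1-|z|^2}$, let $\BS(z)$ be the beam splitter that fixes the vacuum and maps
\[
a^\dagger\mapsto\eta a^\dagger+zb_1^\dagger,\qquad b_1^\dagger\mapsto\eta b_1^\dagger-\bar za^\dagger
\]
under $A\mapsto\BS(z)A\,\BS(z)^\dagger$. Each query is conjugated by a fresh copy of
\begin{equation}\label{eq:W}
W=G\;\BS(\rho e^{i\theta})\;e^{i\sum_j\varphi_jn_j}.
\end{equation}
The variables $G,\rho,\theta,\varphi_1,\dots,\varphi_N$ are independent. The phases $\varphi_j$ are uniform, and $\theta$ has density $(1+\cos\theta)/2\pi$. The amplitude $\rho\in[-1,1]$ satisfies
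\begin{equation}\label{eq:rho}
\Ex\rho>0,\qquad\Ex\rho^3=0.
\end{equation}
In this section $\rho=1/2$ with probability $8/9$ and $\rho=-1$ with probability $1/9$, so that $\Ex\rho=\Ex\rho^2=1/3$.

Let $e_n$ be the state with $n$ photons in the probe and the system in the vacuum. Put $\cK=\operatorname{span}\{e_0,e_1\}$ and $K_{pq}=\Ex\bra pG^\dagger HG\ket q$ for $q\in\{0,1\}$.

\begin{lemma}[Exact linearization]\label{lem:linear}
For every $H\in\cT(B,m)$ and $\psi\in\cK$,
\[
\Ex[W^\dagger HW\psi]=(K_{00}+Q)\psi,\qquad Q=\omega a^\dagger a+fa^\dagger+\bar fa,
\]
where $f=\frac12\Ex[\rho]K_{10}$ and $\omega=\Ex[\rho^2](K_{11}-K_{00})$. If $\theta$ is uniform instead, the identity holds with the same $\omega$ and with $f=0$.
\end{lemma}

The proof is in Appendix~\ref{app:linear}. The identity holds between vectors of the full Hilbert space, so it includes the transitions out of $\cK$. A known linear drive that cancels the transition $e_0\to e_1$ therefore cancels every transition out of $\cK$ as well. With our choice of $\rho$, the target is $\ell(H)=6w\re f$.

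\subsection{Measurement via Adaptive Cancellation}

Define the known number $\Lambda$ by
\[
\Lambda^4=B^4\,\Ex\sum_{q=0,1}\|(1+\hat N)^mG\ket q\|^2 .
\]
By \eqref{eq:tempered} and Cauchy--Schwarz, $|K_{pq}|\le\Lambda$. Hence $|f|,|\omega|\le\Lambda$. Given guesses $\tilde f$ and $\tilde\omega$, let $\tilde Q$ be the corresponding quadratic operator. A run of duration $t$ applies $L$ independent copies of
\begin{equation}\label{eq:step}
U=e^{i\tau\tilde Q}\,W^\dagger e^{-i\tau H}W,\qquad\tau=t/L .
\end{equation}
It then records the sign $s_X$ or $s_P$ of one probe quadrature. The pulse $e^{i\tau\tilde Q}$ is a phase shift and a displacement.

Fix $\kappa\in(0,1)$ and a radius $r\le\Lambda$. We use two kinds of run, both with the system initially in the vacuum and $L=\lceil\Lambda^2/(r^2\kappa^4)\rceil$.
\begin{itemize}
\item A \emph{drive run} starts the probe in the vacuum and has $t=\kappa/r$.
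\item A \emph{frequency run} starts the probe in the coherent state of amplitude $\kappa$ and has $t=1/r$. It uses uniform $\theta$ and $\tilde Q=\tilde\omega a^\dagger a$.
\end{itemize}

\begin{lemma}\label{lem:run}
Suppose that $|f-\tilde f|\le r$ and $|\omega-\tilde\omega|\le r$, and that the SPAM error is at most $\kappa^2$. Then, with a universal constant,
\begin{equation}\label{eq:signal}
\frac1\kappa\sqrt{\frac\pi8}\,\big(\Ex s_X+i\,\Ex s_P\big)=\zeta+\cO(\kappa),
\qquad
\zeta=\begin{cases}-i(f-\tilde f)/r&\text{in a drive run},\\ e^{-i(\omega-\tilde\omega)/r}&\text{in a frequency run}.\end{cases}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:run}. We fix $\kappa$ so that the error term has modulus at most $1/20$.

\begin{algorithm}[t]
\caption{Estimation of a functional of weight $w$.}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} law of $G$, weight $w$, bound $\Lambda$, precision $\epsilon$.
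\STATE Set $\tilde f=\tilde\omega=0$ and $r_j=2^{-j}\Lambda$. Let $J\ge0$ be least with $r_J\le\epsilon/(20w)$.
\FOR{$j=0$ to $J-1$}
\STATE At radius $r_j$, repeat each kind of run $\cO(J-j)$ times for each quadrature.
\STATE Form the empirical versions $\zeta_{\rm dr}$ and $\zeta_{\rm fr}$ of the left side of \eqref{eq:signal}.
\STATE Project $i\zeta_{\rm dr}$ onto the unit disc, multiply by $r_j$, and add the result to $\tilde f$.
\STATE Project $-\im\zeta_{\rm fr}$ onto $[-\sin1,\sin1]$, apply $r_j\arcsin(\cdot)$, and add the result to $\tilde\omega$.
\ENDFOR
\STATE {\bfseries Return} $6w\re\tilde f$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:core}
Algorithm~\ref{alg} estimates a functional of weight $w$ with RMSE $\epsilon$ in time $\cO(w/\epsilon)$, whenever the SPAM error is at most $\kappa^2$. It uses $\cO(\log^2(2+w\Lambda/\epsilon))$ runs and $\cO(w^2\Lambda^2/\epsilon^2)$ queries. The constants are universal. The protocol is linear-optical if the frames are.
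\end{proposition}

\begin{proof}
Call round $j$ successful if both residuals are at most $r_{j+1}$ after it. Suppose that all earlier rounds succeeded. By Lemma~\ref{lem:run} and the Azuma--Hoeffding inequality, $\cO(J-j)$ repetitions give both values of $\zeta$ to within $1/10$, except with probability $8^{-(J-j)}$. Since $\cos1>1/2$, both residuals are then at most $r_j/5$.

Every update in round $j$ has modulus at most $r_j$. If the first failure is in round $j$, the final residual is therefore at most $3r_j$. Thus
\[
\Ex|f-\tilde f|^2\le r_J^2\Big(1+9\sum_{i\ge1}4^i8^{-i}\Big)=10r_J^2,
\]
and the RMSE is at most $6\sqrt{10}\,wr_J\le\epsilon$. If $J=0$, no query is made. Otherwise $r_J>\epsilon/(40w)$. The time is $\sum_j\cO((J-j)/r_j)=\cO(1/r_J)$. The number of queries is $\sum_j\cO((J-j)4^j)=\cO(4^J)$, and the number of runs is $\cO(J^2)$.
\end{proof}

\subsection{Recovery of Energies and Matrix Elements}

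Energy differences are integrals of forces.

\begin{lemma}\label{lem:transport}
For every frame $G$, the functional $\cE(GD(\beta))-\cE(G)$ has weight $2|\beta|$. The frames involved are linear-optical if $G$ is.
\end{lemma}

\begin{proof}
Choose a passive unitary $R$ with $R\ket0=\ket0$ and $|\beta|R\ket1=\sum_j\beta_jb_j^\dagger\ket0$. Then $\frac d{ds}D(s\beta)\ket0=|\beta|D(s\beta)R\ket1$, so
\[
\cE(GD(\beta))-\cE(G)=2|\beta|\int_0^1F_{GD(s\beta)R}(H)\,ds .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:response}]
Lemma~\ref{lem:transport} with $G=1$ gives item 1, and all three items when $|\beta|\le1$. Let $|\beta|>1$. After a passive change of modes, $\beta$ is a positive displacement of mode 1.

Let $\xi$ be a real normal variable with mean 0 and variance $3/4$. The mixtures of $S(\lambda)D(\xi)\ket0$ and of $S(2\lambda)D(i\xi)\ket0$ are the same state: both are centered Gaussian states with covariance $\operatorname{diag}(\lambda^2,1/(4\lambda^2))$ on mode 1. Hence
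\[
\cE(S(2\lambda))-\cE(S(\lambda))
=\Ex\big[\cE(S(\lambda)D(\xi))-\cE(S(\lambda))\big]-\Ex\big[\cE(S(2\lambda)D(i\xi))-\cE(S(2\lambda))\big],
\]
which has weight $4\Ex|\xi|\le4$. Double the squeezing $J=\lceil\log_2|\beta|\rceil$ times. Next displace, using $D(\beta)S(2^J)=S(2^J)D(2^{-J}\beta)$, at weight at most 2. Then undo the doublings with every frame multiplied on the left by $D(\beta)$. The total weight is at most $8J+2$, which gives item 2.

For item 3 we use a qubit-controlled displacement, as in \cite{Moebus}. Replace the probe by a qubit, and $G\,\BS(z)$ in \eqref{eq:W} by the controlled $D(\beta)$. On $\cK$ the averaged Hamiltonian is then $\operatorname{diag}(C(0),C(\beta))$. Frequency runs with Pauli measurements estimate the gap in time $\cO(1/\epsilon)$, by the proofs of Lemma~\ref{lem:run} and Proposition~\ref{prop:core}.
\end{proof}

A Fock state has no integrable expansion in coherent states. Squeezing in a random direction removes this obstruction.

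\begin{lemma}\label{lem:fock}
Let $\sigma=\Pi_n\sigma\Pi_n$ be Hermitian and traceless, with Hilbert--Schmidt norm 1. Then $\tr(\sigma H)$ has weight $\cO_N(n^{6N})$. If the squeezing factor is restricted to any fixed $\lambda>1$, the weight is still finite.
\end{lemma}

The proof is in Appendix~\ref{app:fock}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Expand $H_n$ in an orthonormal basis of $M'\le(n+1)^{2N}$ traceless Hermitian matrices. Estimate each coordinate with RMSE $\epsilon/\sqrt{M'}$, using Lemma~\ref{lem:fock} and Proposition~\ref{prop:core}. The total time is $\cO_N(M'^{3/2}n^{6N}/\epsilon)$. This proves items 1 and 2 and the first claim of item 3.

For a finite model, let $C_i$ be the response of $H_i$. The Taylor coefficients of $e^{|\beta|^2}C(\beta)$ determine all Fock matrix elements of $H$. The functions $C_i(\beta)-C_i(0)$ are therefore linearly independent, and their values at some $M$ points form an invertible matrix. Each $g_i$ is thus a fixed linear combination of $M$ differences $C(\beta)-C(0)$. By Lemma~\ref{lem:transport}, it has finite weight with linear-optical frames.
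\end{proof}

\section{Learning Multi-Mode Hamiltonians}
\label{sec:multi}

We now prove the upper bounds of Theorem~\ref{thm:multi}. Constants in this section depend on $d$ and $\mathfrak d$.

\subsection{Step 1: The Weight of a Coefficient}

Fix a monomial of degree $k$ with support $I$, and let $1\le\lambda\le\sqrt E$. For $y$ supported on $I$, put $\mathcal P(y)=C(\sqrt E\,y)$. The coefficient of $\bar y^{\mathbf p}y^{\mathbf q}$ in $\mathcal P$ is $E^{k/2}g_{\mathbf p\mathbf q}$.

Let one mode of $I$ play the role of mode 1. For each of the $2|I|$ real coordinates $i$, let $i'$ be its conjugate coordinate. Let $R_i$ be a passive unitary on $I$ that turns the direction of $X_1$ into direction $i$. The energy of a Gaussian state with covariance $\Sigma$ is $\exp(\frac12\partial^{\mathsf T}\Sigma\,\partial)$ applied to the Weyl symbol of $H$, evaluated at the mean. So for $G=D(\sqrt E\,y)R_iS(\lambda)$, equation \eqref{eq:force} gives
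\[
2F_G(H)=\frac{\lambda}{\sqrt E}\,\big(e^{\mathcal D_i}\partial_i\mathcal P\big)(y),
\qquad
\mathcal D_i=\frac{(\lambda^2-1)\partial_i^2+(\lambda^{-2}-1)\partial_{i'}^2}{8E}.
\]
Interpolation on the grid $y\in\{0,\dots,d\}^{2|I|}$ recovers $e^{\mathcal D_i}\partial_i\mathcal P$. The map $e^{-\mathcal D_i}$ has norm $\cO(1)$ on polynomials of degree at most $d$. Hence $\re g_{\mathbf p\mathbf q}$ and $\im g_{\mathbf p\mathbf q}$ have weight
\begin{equation}\label{eq:coefweight}
w=\cO\big(\lambda^{-1}E^{-(k-1)/2}\big),
\end{equation}
with frames supported on $I$. We take $\lambda=1$ for linear optics and $\lambda=\sqrt E$ for Gaussian operations.

\subsection{Step 2: Parallel Estimation}

Each real or imaginary part is a target $u$ with support $I_u$. Two targets conflict if some listed monomial meets both supports. The conflict graph has bounded degree, so $\cO(1)$ colors suffice. We treat one color at a time.

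Give each target its own probe $a_u$, frame $G_u$, beam splitter $\BS_u$ and guess $\tilde Q_u$. In \eqref{eq:step}, use
\[
W=\Big(\prod_uG_u\BS_u\Big)e^{i\sum_j\varphi_jn_j},\qquad\tilde Q=\sum_u\tilde Q_u .
\]
We strengthen \eqref{eq:rho} to
\begin{equation}\label{eq:rho2}
\Ex\rho>0,\qquad\Ex\rho^{2l+1}=0\quad(1\le l\le d).
\end{equation}
To obtain such a law, pick distinct $\rho_0,\dots,\rho_d\in(0,1]$ and solve the Vandermonde system $\sum_ic_i\rho_i^{2l+1}=\delta_{l0}$ for $0\le l\le d$. Let $\rho=\sgn(c_i)\rho_i$ with probability proportional to $|c_i|$. Target $u$ equals $(2w/\Ex\rho)\re f_u$, and $|f_u|,|\omega_u|\le\Gamma$ for some $\Gamma=\Theta(E^{d/2})$.

\begin{lemma}\label{lem:parallel}
Let $r\le\Gamma$, and suppose that all guesses have modulus at most $2\Gamma$. Assume the SPAM conditions of Theorem~\ref{thm:multi}. For some $L\le\operatorname{poly}(1+1/r,E,\log N)$, equation \eqref{eq:signal} holds for every probe whose own residuals are at most $r$.
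\end{lemma}

The proof is in Appendix~\ref{app:parallel}. A probe that has failed does not spoil the others, because the lemma only requires its guesses to be bounded.

Run Algorithm~\ref{alg} for all probes of a color at once, with $r_j=2^{-j}\Gamma$. Stop when $r_J$ falls below a sufficiently large constant times $1/T$. The guesses never exceed $2\Gamma$. By the proof of Proposition~\ref{prop:core}, the total time is at most $T$ and each target has RMSE $\cO(w/T)$. With \eqref{eq:coefweight}, this gives the stated errors.

It remains to check the budget. Increase the repetitions by a constant factor, so that round $i$ is the first to fail with probability at most $2^{-(2d+1)(J-i)}$. At $H=0$ we have $f_u=0$. In round $j$ the probe is in a coherent state of amplitude at most $1+|\tilde f_u|/r_j$. During a query, each mode of $I_u$ therefore satisfies $\langle(1+n)^d\rangle=\cO(E^d(1+|\tilde f_u|/r_j)^{2d})$. Without a failure $|\tilde f_u|\le r_j$, and after a first failure in round $i<j$ we have $|\tilde f_u|\le3r_i$. The expectation is $\cO(E^d)$, as \eqref{eq:budget} requires. \qed

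\section{Learning First-Quantized Hamiltonians}
\label{sec:first}

Polynomials in position and momentum, as considered in \cite{HZL}, form a finite linear model. So does the Josephson family $g_1P^2+g_2X^2+g_3\cos X+g_4\sin X$. By Theorem~\ref{thm:main}, linear optics learns both at the Heisenberg limit. We now turn to a potential of unknown form.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:potential}]
The operators in the theorem are essentially self-adjoint on $\cS$, since $V$ is bounded below by a negative quadratic \cite[Theorem X.38]{RS}. Expanding $H^2$ shows that they lie in $\cT(\cO(1),2)$.

Put $\lambda=\sqrt\epsilon$. The states $S(\lambda)\ket0$ and $D(1)S(\lambda)\ket0$ have the same momentum distribution, so their kinetic energies are equal. Both have position variance $\epsilon/4$. Taylor's theorem gives
\[
\big|\cE(D(1)S(\lambda))-\cE(S(\lambda))-\big(V(1)-V(0)\big)\big|\le\epsilon/4 .
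\]
Since $D(1)S(\lambda)=S(\lambda)D(1/\lambda)$, this energy difference is $C(1/\lambda)-C(0)$ for the Hamiltonian $S(\lambda)^\dagger HS(\lambda)$. Apply Theorem~\ref{thm:response} with precision $\epsilon/2$. Conjugation changes $B$, but the evolution time does not depend on $B$.
\end{proof}

The argument does not use the form of the kinetic term, so the mass need not be known.

\section{Conclusion}

Heisenberg-limited learning of CV Hamiltonians needs neither a polynomial model nor a non-Gaussian resource. A random beam splitter makes any Hamiltonian of polynomial growth act linearly on two probe levels, and a linear counter-drive then measures it. The matching lower bounds show where squeezing helps and where non-Gaussian control helps further.

Like earlier protocols based on random pulses, ours assumes lossless evolution and exact pulses whose rate grows with the precision. Our SPAM model does not cover the miscalibrated displacements studied in \cite{HZL}. We have not optimized the exponent in Theorem~\ref{thm:main}. We do not know whether adaptivity is necessary, or whether linear optics reaches $\cO(1/\epsilon)$ for every Fock matrix element without a model.

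\section*{Impact Statement}
The results are theoretical. They reduce the hardware needed in principle to calibrate nonlinear bosonic devices.

\begin{thebibliography}{99}\small
\bibitem{HZL} X. Huang, L. Zhang and D. Luo. Continuous variable Hamiltonian learning at Heisenberg limit via displacement-random unitary transformation. arXiv:2510.08419.
\bibitem{Li} H. Li, Y. Tong, H. Ni, T. Gefen and L. Ying. Heisenberg-limited Hamiltonian learning for interacting bosons. arXiv:2307.04690.
\bibitem{Moebus} T. M\"obus, A. Bluhm, T. Gefen, Y. Tong, A. H. Werner and C. Rouz\'e. Heisenberg-limited Hamiltonian learning continuous variable systems via engineered dissipation. arXiv:2506.00606.
\bibitem{HTFS} H.-Y. Huang, Y. Tong, D. Fang and Y. Su. Learning many-body Hamiltonians with Heisenberg-limited scaling. \emph{Phys. Rev. Lett.} 130, 200403 (2023).
\bibitem{YF} H. Yuan and C.-H. F. Fung. Optimal feedback scheme and universal time scaling for Hamiltonian parameter estimation. \emph{Phys. Rev. Lett.} 115, 110401 (2015).
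\bibitem{BLMT} A. Bakshi, A. Liu, A. Moitra and E. Tang. Structure learning of Hamiltonians from real-time evolution. \emph{FOCS} 2024.
\bibitem{KLY} S. Kimmel, G. H. Low and T. J. Yoder. Robust calibration of a universal single-qubit gate set via robust phase estimation. \emph{Phys. Rev. A} 92, 062315 (2015).
\bibitem{Abb} E. Abbasgholinejad, S. R. Muleady, J. Bringewatt, L. O. Conlon and A. V. Gorshkov. Multiparameter function estimation for general Hamiltonians. arXiv:2605.04136.
\bibitem{Arenz} C. Arenz, D. I. Bondar, D. Burgarth, C. Cormick and H. Rabitz. Amplification of quadratic Hamiltonians. \emph{Quantum} 4, 271 (2020).
\bibitem{Fischer} F. Fischer, H. Schulz-Baldes, D. Burgarth and D. Lonigro. When is a bosonic operator a Hamiltonian? arXiv:2610.33545.
\bibitem{Lobino} M. Lobino et al. Complete characterization of quantum-optical processes. \emph{Science} 322, 563 (2008).
\bibitem{Fiurasek} J. Fiur\'a\v sek. Continuous-variable quantum process tomography with squeezed-state probes. \emph{Phys. Rev. A} 92, 022101 (2015).
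\bibitem{ZZ} X. Zhao and Q. Zhuang. Efficient learning of bosonic unitaries beyond the Gaussian class. arXiv:2607.27534.
\bibitem{Werner} R. Werner. Quantum harmonic analysis on phase space. \emph{J. Math. Phys.} 25, 1404 (1984).
\bibitem{CHKT} C.-F. Chen, H.-Y. Huang, R. Kueng and J. A. Tropp. Concentration for random product formulas. \emph{PRX Quantum} 2, 040305 (2021).
\bibitem{Tong} Y. Tong, V. V. Albert, J. R. McClean, J. Preskill and Y. Su. Provably accurate simulation of gauge theories and bosonic systems. \emph{Quantum} 6, 816 (2022).
\bibitem{BBBV} C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26, 1510 (1997).
\bibitem{JN} F. John and L. Nirenberg. On functions of bounded mean oscillation. \emph{Comm. Pure Appl. Math.} 14, 415 (1961).
\bibitem{RS} M. Reed and B. Simon. \emph{Methods of Modern Mathematical Physics II}. Academic Press, 1975.
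\end{thebibliography}

\appendix

\section{Derivation of the Effective Oscillator}
\label{app:linear}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Write $\bar H\psi=\Ex[W^\dagger HW\psi]$ for $\psi\in\cK$. This expectation converges in norm by \eqref{eq:tempered}. The phase rotation in $W$ fixes $\psi$. The average of the phase rotation in $W^\dagger$ projects the system onto its vacuum. Hence $\bar H\psi$ lies in the closed span of the $e_n$.

With $z=\rho e^{i\theta}$,
\[
\BS(z)e_n=\sum_{p=0}^n\binom np^{1/2}z^p\eta^{n-p}\,\ket{n-p}_a\ket p .
\]
The operator $G^\dagger HG$ does not act on the probe, and $G$ is independent of $z$. Therefore
\begin{align*}
\langle e_n,\bar He_0\rangle&=\Ex[\bar z^n]\,K_{n0},\\
\langle e_n,\bar He_1\rangle&=\sqrt n\,\Ex[\bar z^{n-1}(1-|z|^2)]\,K_{n-1,0}+\Ex[\bar z^nz]\,K_{n1},
\end{align*}
where the first term of the second line is absent for $n=0$.

Now $\Ex e^{ij\theta}$ equals $1/2$ for $j=\pm1$ and vanishes for $|j|\ge2$. So the first line vanishes for $n\ge2$, and the second vanishes for $n\ge3$. For $n=2$, the condition $\Ex\rho^3=0$ gives $\Ex[\bar z^2z]=0$, which removes $K_{21}$ and leaves $\sqrt2f$. Using $K_{01}=\overline{K_{10}}$, we obtain
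\[
\bar He_0=K_{00}e_0+fe_1,\qquad
\bar He_1=\bar fe_0+(K_{00}+\omega)e_1+\sqrt2fe_2 .
\]
This is the action of $K_{00}+Q$. For uniform $\theta$, only the diagonal terms remain.
\end{proof}

\section{Error Propagation and Robustness under SPAM Errors}
\label{app:run}

Put $A=K_{00}+\tilde Q$. Up to a global phase, step $j$ of a run is $U_j=e^{i\tau A}W_j^\dagger e^{-i\tau H}W_j$. Under the hypotheses of Lemma~\ref{lem:run}, the guesses are at most $2\Lambda$. Hence $\|A\psi\|=\cO(\Lambda)$ and $\|A^2\psi\|=\cO(\Lambda^2)$ for unit $\psi\in\cK$.

\begin{lemma}\label{lem:product}
Let $\psi(s)$, $0\le s\le t$, be a $C^2$ curve in $\cK$ with $\|\psi^{(i)}(s)\|\le2\Lambda^i$ for $i=0,1,2$. Put $\delta=\sup_s\|i\psi'(s)-(Q-\tilde Q)\psi(s)\|$. Then
\[
\big(\Ex\|U_L\cdots U_1\psi(0)-\psi(t)\|^2\big)^{1/2}\le t\delta+\cO\Big(\frac{t^2\Lambda^2}L+\frac{t\Lambda}{\sqrt L}\Big).
\]
\end{lemma}

\begin{proof}
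For unit $\psi\in\cK$, we have $\BS(z)\psi=\phi_0\otimes\ket0+\phi_1\otimes\ket1$ with $\|\phi_0\|^2+\|\phi_1\|^2=1$. Cauchy--Schwarz gives $\Ex\|H^2W\psi\|^2\le\Lambda^4$, and then $\Ex\|HW\psi\|^2\le\Lambda^2$.

Let $\psi_j=\psi(j\tau)$ and
\[
v_j=U_j\psi_{j-1}-\psi_j=e^{i\tau A}\big[W_j^\dagger e^{-i\tau H}W_j\psi_{j-1}-e^{-i\tau A}\psi_j\big].
\]
Expand both terms in the bracket, using $|e^{-ix}-1+ix|\le x^2/2$, the spectral theorem and Lemma~\ref{lem:linear}. This gives $\|\Ex v_j\|\le\tau\delta+\cO(\tau^2\Lambda^2)$. The centered part $\xi_j=v_j-\Ex v_j$ satisfies
\[
\Ex\|\xi_j\|^2\le\Ex\|(e^{-i\tau H}-1)W_j\psi_{j-1}\|^2\le4\tau^2\Lambda^2 .
\]
The total error is $\sum_jU_L\cdots U_{j+1}(\Ex v_j+\xi_j)$. We bound the terms with $\Ex v_j$ by the triangle inequality. The terms with $\xi_j$ are orthogonal in mean square, because $\xi_j$ is centered and independent of all later steps. Together they contribute at most $2\sqrt L\,\tau\Lambda$.
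\end{proof}

This proof applies $H$ only to vectors in $W\cK$. It needs no control of the part of the state that has left $\cK$.

\begin{proof}[Proof of Lemma~\ref{lem:run}]
For a drive run, take
\begin{equation}\label{eq:curve1}
\psi(s)=e_0-is(f-\tilde f)e_1 .
\end{equation}
We have $(Q-\tilde Q)e_0=(f-\tilde f)e_1$ and $\|(Q-\tilde Q)e_1\|\le2r$. Hence $t\delta\le2t^2r^2=2\kappa^2$.

For a frequency run, take
\begin{equation}\label{eq:curve2}
\psi(s)=e_0+\kappa e^{-is(\omega-\tilde\omega)}e_1 .
\end{equation}
Here $\delta=0$, and the coherent input is within $\cO(\kappa^2)$ of $\psi(0)$.

In both cases $t\Lambda/\sqrt L\le\kappa^2$. By Lemma~\ref{lem:product}, the output is within $\cO(\kappa^2)$ in root mean square of $\psi(t)=e_0+\kappa\zeta e_1$.

On the two lowest levels, $\sgn X$ has zero diagonal and off-diagonal entries $\sqrt{2/\pi}$. Its expectation in $\psi(t)$ is $\sqrt{8/\pi}\,\kappa\re\zeta$. Likewise, that of $\sgn P$ is $\sqrt{8/\pi}\,\kappa\im\zeta$. The recorded signs are bounded, and the run is a quantum channel. So the state error, the preparation error and the measurement error each change these expectations by $\cO(\kappa^2)$.
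\end{proof}

\section{Expansion in Displaced Squeezed States}
\label{app:fock}

\begin{proof}[Proof of Lemma~\ref{lem:fock}]
Constants may depend on $N$. Let $G$ squeeze every mode by $\lambda>1$ and then rotate the modes by independent uniform angles. Put $\varrho=\Ex\,G\ket0\bra0G^\dagger$. Its characteristic function is
\[
\Phi(k)=\tr(\varrho e^{ik\cdot\mathbf X})
=\prod_{j=1}^N\Ex_\vartheta\exp\Big(-\frac{|k_j|^2}8\big(\lambda^2\sin^2\vartheta+\lambda^{-2}\cos^2\vartheta\big)\Big).
\]
This is an average of positive Gaussians whose quadratic forms have norm $\cO(\lambda^2)$. Thus $|\partial^\alpha\Phi|\le\cO_\alpha(\lambda^{2|\alpha|})(1+|k|)^{|\alpha|}\Phi$, and the chain rule gives
\begin{equation}\label{eq:invphi}
|\partial^\alpha(1/\Phi)|\le\cO_\alpha(\lambda^{2|\alpha|})\,(1+|k|)^{|\alpha|}/\Phi .
\end{equation}
Restricting to small $|\sin\vartheta|$ shows that $\Phi(k)\ge c\,e^{-(1-c)|k|^2/8}$ for some $c=c(\lambda)>0$.

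\emph{The expansion.} Let $\mathcal V_j$ be the space of polynomials of degree at most $j$ multiplied by $e^{-|k|^2/8}$. Normal ordering shows that $\chi(k)=\tr(\sigma e^{ik\cdot\mathbf X})$ lies in $\mathcal V_{2n}$. By the bounds above, $\chi/\Phi$ is a Schwartz function. Write
\[
\chi(k)/\Phi(k)=\int\gamma(\beta)e^{ik\cdot\beta}\,d\beta .
\]
Then $\gamma$ is a real Schwartz function with $\int\gamma=\tr\sigma=0$. Comparing characteristic functions,
\[
\sigma=\int\gamma(\beta)\big[D(\beta)\varrho D(\beta)^\dagger-\varrho\big]\,d\beta .
\]
The integral still converges in trace norm after multiplication by $(1+\hat N)^m$, and $H(1+\hat N)^{-m}$ is bounded. Hence
\[
\tr(\sigma H)=\int\gamma(\beta)\,\Ex\big[\cE(D(\beta)G)-\cE(G)\big]\,d\beta .
\]
We have $D(\beta)G=GD(\beta')$ with $|\beta'|\le\lambda|\beta|$. By Lemma~\ref{lem:transport}, Cauchy--Schwarz and Plancherel, the weight is at most
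\begin{equation}\label{eq:wbound}
2\lambda\int|\beta|\,|\gamma(\beta)|\,d\beta\le\cO(\lambda)\sum_{|\alpha|\le N+2}\|\partial^\alpha(\chi/\Phi)\|_2<\infty .
\end{equation}
The frames have all moments because $\gamma$ decays rapidly. This proves the claim for fixed $\lambda$.

\emph{The polynomial bound.} The event $|\sin\vartheta|\le\lambda^{-2}$ has probability at least $\lambda^{-2}/2$. Therefore
\begin{equation}\label{eq:philower}
1/\Phi(k)\le(2\lambda^2)^Ne^{|k|^2/(4\lambda^2)} .
\end{equation}
The space $\mathcal V_j$ is spanned by the Hermite functions of order at most $j$. By the ladder relations, $k_i$ and $\partial_i$ map $\mathcal V_j$ to $\mathcal V_{j+1}$ with $L^2$ norm $\cO(\sqrt{j+1})$. So there is $c_1=c_1(N)$ such that, for $v\in\mathcal V_j$,
\[
\|e^{|k|^2/(4\lambda^2)}v\|_2
\le\sum_{l\ge0}\frac{(c_1(j+2l))^l}{l!\,(4\lambda^2)^l}\|v\|_2
\le\sum_{l\ge0}\Big(\frac{ec_1(j+2)}{4\lambda^2}\Big)^l\|v\|_2 .
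\]
Take $j=2n+N+2$, and let $\lambda^2$ be a sufficiently large constant times $n$. The last sum is then at most $2\|v\|_2$.

Plancherel's formula for characteristic functions gives $\|\chi\|_2=\cO(1)$. Combining this with \eqref{eq:invphi}, \eqref{eq:philower} and the Leibniz rule, for $|\alpha|\le N+2$,
\[
\|\partial^\alpha(\chi/\Phi)\|_2=\cO\big(\lambda^{2N+2|\alpha|}n^{|\alpha|/2}\big).
\]
By \eqref{eq:wbound}, the weight is $\cO(n^{(5N+7)/2})=\cO(n^{6N})$.
\end{proof}

\section{Error Analysis of Parallel Runs}
\label{app:parallel}

\begin{proof}[Proof of Lemma~\ref{lem:parallel}]
Constants may depend on $d$, $\mathfrak d$ and $\kappa$, except for the universal constant in the last step. We call an operator local if it acts on $\cO(1)$ modes. A run has duration $t\le1/r$.

\emph{The averaged Hamiltonian.} On $\cS$, the operator $H_W=W^\dagger HW$ is a polynomial of degree at most $d$ in the system and probe modes. Each mode occurs in $\cO(1)$ of its monomials, and its nonconstant coefficients are $\cO(\Gamma)$.

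Each monomial of $H$ meets at most one $I_u$. The beam splitter replaces the coupled mode $b$ by $za_u+\eta b$. The phase average keeps only terms that conserve every system photon number, so $\eta$ occurs to even powers. A term containing $a_u^{\dagger p}a_u^q$ thus carries a factor $\Ex[\bar z^pz^q(1-|z|^2)^l]$ with $p+q+2l\le d$. By \eqref{eq:rho2} and the law of $\theta$, this vanishes unless $p=q$ or $p+q=1$. Hence
\begin{equation}\label{eq:Y}
Y:=\Ex H_W-\tilde Q=Y_0(\mathbf n)+\sum_uY_u,\qquad
Y_u=h_u(a_u^\dagger a_u,\mathbf n)+v_u(\mathbf n)a_u^\dagger+\overline{v_u(\mathbf n)}\,a_u .
\end{equation}
Here $\mathbf n$ denotes the system photon numbers. The $Y_u$ are local, and all terms in the sum for $Y$ commute.

\emph{Truncation.} Let $\Pi$ project onto at most $M_1$ photons in each system mode and at most $M_2\ge M_1$ photons in each probe. Write $A^\Pi=\Pi A\Pi$. On the range of $\Pi$, each nonconstant term of $H_W$ and $\tilde Q$ has norm at most $Z=\cO(\Gamma M_2^{d/2})$, and $|v_u|\le\Gamma'=\cO(\Gamma M_1^{d/2})$.

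The \emph{truncated run} projects the initial state with $\Pi$ and uses the steps $U'=e^{i\tau\tilde Q^\Pi}e^{-i\tau H_W^\Pi}$. We take $L\ge1+Z^2t^2$, so that $\tau Z\le1$. Conjugation by $e^{is\tilde Q^\Pi}$ preserves supports, and the commutator of $H_W^\Pi$ with a local operator is local. Taylor's theorem therefore gives, for local $O$,
\begin{equation}\label{eq:taylor}
\big\|\Ex[U'^\dagger OU']-O-i\tau[Y^\Pi,O]\big\|=\cO(\tau^2Z^2)\,\|O\| .
\end{equation}

\emph{Photon-number tails.} For any system or probe mode $j$, put $O_j=e^{\sqrt{n_j}}$ and $\|A\|_j=\|O_j^{-1/2}AO_j^{-1/2}\|$. A monomial changes $\sqrt{n_j}$ by at most $\sqrt d$. So $\|[H_W^\Pi,A]\|_j=\cO(Z)\|A\|_j$ for local $A$.

Taking $A=O_j$, Gr\"onwall's inequality gives $e^{isH_W^\Pi}O_je^{-isH_W^\Pi}\le e^{\cO(Z|s|)}O_j$. Conjugation for time at most $\tau$ is thus bounded in $\|\cdot\|_j$. The same statements hold for $\tilde Q^\Pi$. Consequently \eqref{eq:taylor} also holds in the norm $\|\cdot\|_j$.

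By \eqref{eq:Y}, $[Y^\Pi,O_j]=0$ for a system mode. For a probe, $\|[Y^\Pi,O_j]\|_j=\cO(\Gamma')$, because $\sqrt{n+1}\,(\sqrt{n+1}-\sqrt n)\le1$. Iterating over the $L$ steps, there is a constant $c_2$ such that at all times of the truncated run
\begin{equation}\label{eq:tails}
\Ex\langle O_j\rangle=\cO(1)\ \text{ for system modes},\qquad
\Ex\langle O_j\rangle=\cO(e^{c_2\Gamma't})\ \text{ for probes}.
\end{equation}

\emph{Removing the truncation.} The range of $\Pi$ is a finite-dimensional subspace of $\cS$. For $\psi$ in it, and for any self-adjoint extension, Duhamel's formula gives
\[
\|(e^{-i\tau H_W}-e^{-i\tau H_W^\Pi})\psi\|\le\int_0^\tau\|(1-\Pi)H_We^{-isH_W^\Pi}\psi\|\,ds .
\]
The same holds for $\tilde Q$. A monomial leaves the range of $\Pi$ only from states in which one of its modes is within $d$ of its cutoff.

Choose $M_2=\lceil(\sqrt{M_1}+c_2\Gamma't)^2\rceil$ and purify the initial state. By \eqref{eq:tails} and Markov's inequality, the expected distance between the outputs of the true and truncated runs, including the initial projection, is
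\[
\cO\big(N(1+Zt)\,e^{-\sqrt{M_1}/2}\big).
\]
Now $Z$ is polynomial in $M_1$, $t$ and $E$. Some $M_1=\cO(\log^2(NE(2+t)))$ therefore makes this at most $\kappa^2$.

\emph{The signal.} Let $O$ be the truncated observable measured on probe $u$. By \eqref{eq:Y}, $e^{isY^\Pi}Oe^{-isY^\Pi}=e^{isY_u^\Pi}Oe^{-isY_u^\Pi}$ is local for all $s$. Telescoping \eqref{eq:taylor} over the steps shows that the truncated run reproduces its expectation at $s=t$ up to $\cO(Z^2t^2/L)$. This is at most $\kappa^2$ for some $L=\cO(1+Z^2t^2)$.

That expectation depends on the initial state of only $\cO(1)$ modes. The intended state is a pure product, so SPAM error $\nu$ per mode changes this marginal by $\cO(\sqrt\nu)$. This is at most $\kappa^2$ for small constant $\nu$.

On the intended state, the system modes are in the vacuum. By the computation in Appendix~\ref{app:linear}, $Y_u^\Pi$ acts on $\cK$ as a constant plus $Q_u-\tilde Q_u$. Duhamel's formula along \eqref{eq:curve1} or \eqref{eq:curve2} shows that the final state is within $\cO(\kappa^2)$ of $e_0+\kappa\zeta e_1$, up to a phase. Equation \eqref{eq:signal} follows as in Appendix~\ref{app:run}.
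\end{proof}

\section{Comparative Analysis of the Three Protocol Classes}
\label{app:lower}

Write $\Delta_\psi(h)$ for the standard deviation of $h$ in the state $\psi$. We compare a reference Hamiltonian $H_0$ with $H_0+h$ in three situations: $H_0=0$; $h$ is bounded; or $H_0=P^2$, the protocol is Gaussian and $h$ is a potential of polynomial growth. Duhamel's formula applies in each of them whenever the right side below is finite.

\begin{lemma}\label{lem:hybrid}
Suppose that a protocol estimates $\ell$ with RMSE at most $\epsilon$ at both $H_0$ and $H_0+h$, and that the two values of $\ell$ differ by at least $4\epsilon$. Let $\psi(s)$ be the purified state under $H_0$ after total evolution time $s$, conditioned on the classical history. Then
\[
\frac12\le\Ex_{H_0}\int\Delta_{\psi(s)}(h)\,ds,
\]
where the integral runs over all queries.
\end{lemma}

\begin{proof}
By Chebyshev's inequality, thresholding the estimate identifies either Hamiltonian with probability at least $3/4$. The two output laws therefore have total variation distance at least $1/2$.

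Let hybrid $i$ use $H_0$ in the first $i$ queries and $H_0+h$ afterwards. Hybrids $i-1$ and $i$ reach query $i$ with the same history and state, and apply the same operations after it. During that query we may subtract $\langle h\rangle_{\psi(s)}$ from $h$, since this only changes a phase. By Duhamel's formula, the two conditional states then differ in trace distance by at most the integral of $\Delta_{\psi(s)}(h)$ over the query. Average over histories and sum over $i$.
\end{proof}

If $H_0=0$ and the protocol is linear-optical, every $\psi(s)$ is a coherent state. If $H_0$ is quadratic and the protocol is Gaussian, every $\psi(s)$ is Gaussian. This holds for any adaptive strategy, because we have conditioned on the history.

\begin{lemma}\label{lem:log}
Let $\mathsf L(x)=\frac12\log(1+x^2)$. Then $\operatorname{Var}\mathsf L(\xi)=\cO(1)$, uniformly over all normal random variables $\xi$.
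\end{lemma}

\begin{proof}
$\mathsf L(x)$ is a 1-Lipschitz function of $\log|x|$. So it suffices to bound $\operatorname{Var}\log|\xi|$, which does not change when $\xi$ is rescaled. Let $\xi_0$ be standard normal. After rescaling, either $\xi=\mu+\xi_0$ with $|\mu|\le1$, or $\xi=1+s\xi_0$ with $0\le s\le1$. In both cases $\Ex\xi^2\le2$, and $\xi$ has a uniformly bounded density on $[-\frac12,\frac12]$. Hence $\Ex\log^2|\xi|=\cO(1)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:response}]
Let $X$ be the quadrature along $\beta$, and let $\ell(H)=C(\beta)-C(0)$. For a function $v$ with $|v(x)|\le|x|$, take $H_0=0$ and $h=4\epsilon\,v(X)/\ell(v(X))$. In each case below, $\ell(v(X))=\Omega(\min\{1,|\beta|\})$. The assumption on $\epsilon$ then ensures that $h\in\cT(B,m)$. Lemma~\ref{lem:hybrid} gives
\[
T\ge\frac{\ell(v(X))}{8\epsilon\,\sup_\psi\Delta_\psi(v(X))},
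\]
where $\psi$ ranges over the states available to the protocol class.
\begin{itemize}
\item For linear optics, take $v(x)=x$. Then $\ell=|\beta|$, and $\Delta_\psi=1/2$ on coherent states.
\item For unrestricted control, take $v=\arctan$. Then $\ell=\Omega(\min\{1,|\beta|\})$, and $\Delta_\psi\le\pi/2$ on all states.
\item For Gaussian operations with $|\beta|\ge e^2$, take $v=\mathsf L$. Since $\mathsf L$ is 1-Lipschitz, $\ell\ge\log|\beta|-1$. Lemma~\ref{lem:log} gives $\Delta_\psi=\cO(1)$ on Gaussian states. For $|\beta|<e^2$, the unrestricted bound suffices.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of item 3 of Theorem~\ref{thm:multi}]
Let $h$ be the real multiple of $(b^\dagger)^{\mathbf p}b^{\mathbf q}+\text{h.c.}$ in which the target coefficient equals $4\epsilon$. It commutes with complex conjugation in the Fock basis, so it has a self-adjoint extension \cite[Theorem X.3]{RS}. Let $n_I$ be the photon number on its support.

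For every state, $\Delta_\psi(h)\le\|h\psi\|=\cO(\epsilon)\langle(1+n_I)^d\rangle^{k/2d}$. For a coherent state of amplitude $\alpha$, the nonconstant terms of $D(\alpha)^\dagger hD(\alpha)$ have degree at most $k-1$ in $\alpha$. In that case $\Delta_\psi(h)=\cO(\epsilon)\langle(1+n_I)^d\rangle^{(k-1)/2d}$.

Apply Lemma~\ref{lem:hybrid} with $H_0=0$, H\"older's inequality and \eqref{eq:budget}. We obtain $1/2\le\cO(\epsilon TE^{k/2})$ for all protocols, and $1/2\le\cO(\epsilon TE^{(k-1)/2})$ for linear optics.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:potential}]
Take $H_0=P^2$. For unrestricted protocols, use $V(x)=(16\epsilon/\pi)\arctan x$. It is admissible for small $\epsilon$, it has $V(1)-V(0)=4\epsilon$, and it is bounded by $8\epsilon$. Lemma~\ref{lem:hybrid} gives $T=\Omega(1/\epsilon)$.

For Gaussian protocols, use $V(x)=g\,\mathsf L(x/\sqrt g)$. Then $V(0)=V'(0)=0$ and $|V''|\le1$. Choose $g>0$ so that
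\[
V(1)=\tfrac g2\log(1+1/g)=4\epsilon,
\]
which gives $g=\Theta(\epsilon/\log(1/\epsilon))$. By Lemma~\ref{lem:log}, $\Delta_\psi(V(X))=\cO(g)$ in every Gaussian state, however strongly squeezed. Lemma~\ref{lem:hybrid} gives $T=\Omega(1/g)=\Omega(\epsilon^{-1}\log(1/\epsilon))$.
\end{proof}

\end{document}
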